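# A Short Proof of the Propagation Axioms for Gaussian Belief Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu (1995) proved that Gaussian belief functions on a finite-dimensional variable space satisfy the Shafer-Shenoy axioms, combination being defined when the certain information does not conflict. We derive this theorem from one formula. To find the combined variance and mean of a variable, split the variable between the two belief spaces with least total variance, and add the variances and means of the parts. The formula is proved by one orthogonal projection, and each axiom then takes a few lines. Singular covariances, vacuous variables, and arbitrary label subspaces are covered without separate cases.

## 1. INTRODUCTION

Dempster (1990) introduced Gaussian belief functions in order to treat the Kalman filter as propagation in a join tree, and Shafer (1992) put them in the form used here. Such propagation is justified by three axioms on combination and marginalization (Shenoy and Shafer 1990). Liu (1995, Theorem 5) verified these axioms; see also Liu (1996, 1999). His argument uses three descriptions of combination. He defines it by Dempster's rule, obtains associativity from a dual description by restrictions, and obtains distributivity from a description by sweep operators. The supporting lemmas and the equivalence of the descriptions make up most of the work.

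Later theories treat closely related objects. Gaussian hints (Kohlas and Monney 2008; Eichenberger 2009) start from linear equations with Gaussian disturbances and condition the disturbances on the consistency of the equations. We borrow that view of Dempster's rule. The shortest other route to Liu's theorem that we know goes through partial quadratic functions (Stein and Samuelson 2023; Stein et al. 2024), for which the laws of addition and minimization are easy. To transfer those laws, one must show that these functions are closed under minimization and that minimization computes the marginals of possibly singular Gaussians. Alternatively, one can use Legendre-Fenchel duality to turn combination into infimal convolution of cumulant generating functions, up to a constant. That description is the closest to ours.

This article computes combination directly on variances and means, where marginalization is mere restriction. Marginalization therefore never has to be translated into another representation. We invert no matrix and use no sweep operator, dual inner product, or convex duality. The ideas in our formula are classical. Its variance part is the variational description of the parallel sum of Anderson and Duffin (1969). Its mean part is best linear unbiased estimation, treated for singular covariances by Albert (1973). Our contribution is to observe that the two parts form a single minimum from which Liu's theorem can be read off. The proof assumes only elementary linear algebra and the definition of a Gaussian distribution.

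Sections 2 to 4 give the definitions and check that our statement of Dempster's rule agrees with Liu's. Section 5 proves the only lemma, and Section 6 deduces the axioms.

## 2. REPRESENTATION BY VARIANCES AND MEANS

Fix a finite-dimensional real vector space U, whose elements are called variables. A *Gaussian belief function* Bel = (C, B, L, π, E) consists of subspaces C ⊆ B ⊆ L ⊆ U, a positive semidefinite symmetric bilinear form π on B with null space C, and a linear functional E on B. The three subspaces are the certainty, belief, and label spaces. The variables in B have mean E and covariance π, and the variables in L outside B are vacuous.

Define the *profile* of Bel to be the map φ: B → ℝ² given by

$$\varphi(V)=\big(\pi(V,V),\,E(V)\big).$$

The label and the profile determine Bel. Indeed, B is the domain of φ, the form π is recovered by polarization, and C = {V ∈ B : π(V,V) = 0}.

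For a subspace M ⊆ L, the *marginal* on M is

$$\mathrm{Bel}^{\downarrow M}=\big(C\cap M,\;B\cap M,\;M,\;\pi|_{B\cap M},\;E|_{B\cap M}\big).$$

Its profile is the restriction of φ to B ∩ M.

## 3. REPRESENTATION BY RANDOM CONFIGURATIONS

A *configuration* of B is a linear functional x on B; it assigns the value x(V) to the variable V. Let H be the affine space of configurations that agree with E on C.

The form π is an inner product on B/C. Taking orthonormal coordinates there gives a linear map a from B onto some ℝʳ, with kernel C, such that π(V,W) = a(V)·a(W). The equation

$$x(V)=E(V)+a(V)\cdot\omega\qquad(V\in B)\tag{1}$$

then defines an affine bijection ω ↦ x from ℝʳ onto H. If ω is standard normal, x is Gaussian with mean E and covariance π. So the distribution expressed by Bel is carried by H, where it has density

$$f(x)\propto\exp(-|\omega|^2/2).$$

Densities on an affine space are taken with respect to Lebesgue measure (a unit mass if the space is a point), and only up to a constant factor. They can therefore be carried along affine bijections.

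## 4. COMBINATION AS A PRODUCT OF DENSITIES

Call Gaussian belief functions Belᵢ = (Cᵢ, Bᵢ, Lᵢ, πᵢ, Eᵢ) *compatible* if some linear functional on U agrees with Eᵢ on Cᵢ for every i. For two belief functions this says that E₁ = E₂ on C₁ ∩ C₂. As in Liu (1995, Section 4), combination is defined under this condition.

The *combination* Bel₁ ⊗ Bel₂ has spaces C = C₁ + C₂, B = B₁ + B₂, and L = L₁ + L₂. Let H be the nonempty affine space of configurations of B that agree with E₁ on C₁ and with E₂ on C₂. Then E and π are the mean and covariance of the distribution on H with density

$$f(x)\propto f_1(x|_{B_1})\,f_2(x|_{B_2}).\tag{2}$$

Lemma 1 will confirm that this yields a Gaussian belief function.

Rule (2) is Liu's rule written without coordinates. He uses a basis of B divided into blocks so that

$$C_1=\langle\xi_0,\xi_1,X_1\rangle,\qquad B_1=C_1+\langle X_2,X_3,X_4\rangle,$$

$$C_2=\langle\xi_0,\xi_2,X_2\rangle,\qquad B_2=C_2+\langle X_1,X_3,X_5\rangle.$$

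He fixes all certain blocks at their values, in particular X₁ at μ₁ = E₁(X₁) and X₂ at μ₂ = E₂(X₂). The remaining values (x₃, x₄, x₅) are coordinates on H. Let p₁ be the density of (X₂, X₃, X₄) under Bel₁, and p₂ that of (X₁, X₃, X₅) under Bel₂. His combined density is proportional to

$$p_1(x_3\mid\mu_2)\,p_2(x_3\mid\mu_1)\,p_1(x_4\mid\mu_2,x_3)\,p_2(x_5\mid\mu_1,x_3).$$

By the definition of conditional density, this is a constant times p₁(μ₂, x₃, x₄) p₂(μ₁, x₃, x₅), which is (2). The blocks play no further part.

## 5. COMBINATION AS MINIMIZATION

A *splitting* of a variable V is a pair (V₁, V₂) ∈ B₁ × B₂ with V₁ + V₂ = V. Order ℝ² lexicographically, comparing first coordinates first. This total order is preserved by adding a fixed vector.

**Lemma 1.** *Let Bel₁ and Bel₂ be compatible, with profiles φ₁ and φ₂. Then Bel₁ ⊗ Bel₂ is a Gaussian belief function, and its profile at V ∈ B₁ + B₂ is the following minimum over splittings, which is attained:*

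$$\varphi(V)=\min_{V_1+V_2=V}\big[\varphi_1(V_1)+\varphi_2(V_2)\big].\tag{3}$$

**Proof:** Represent Belᵢ as in (1), by aᵢ and ωᵢ, and put ω = (ω₁, ω₂). For s = (V₁, V₂) ∈ B₁ × B₂ put

$$a(s)=\big(a_1(V_1),\,a_2(V_2)\big),\qquad e(s)=E_1(V_1)+E_2(V_2).$$

The bracket in (3) is then (|a(s)|², e(s)). Let D be the subspace {a(Z, −Z) : Z ∈ B₁ ∩ B₂}.

A configuration of B₁ + B₂ is the same thing as a pair of configurations of B₁ and B₂ that agree on B₁ ∩ B₂. Hence (1) identifies H affinely with the set of solutions ω of

$$e(Z,-Z)+a(Z,-Z)\cdot\omega=0\qquad\text{for all }Z\in B_1\cap B_2 .$$

This set is nonempty because H is. It is therefore a translate ω₀ + D^⊥, and we may take ω₀ ∈ D. At ω = ω₀ + η, with η ∈ D^⊥, the density (2) is proportional to

$$\exp(-|\omega|^2/2)=\exp(-|\omega_0|^2/2)\,\exp(-|\eta|^2/2).$$

So (2) can be normalized, and it makes η standard normal on D^⊥. For every splitting s of V,

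$$x(V)=e(s)+a(s)\cdot(\omega_0+\eta).\tag{4}$$

In particular, x is Gaussian.

The splittings of V are obtained from any one of them by adding the pairs (Z, −Z) with Z ∈ B₁ ∩ B₂. Their vectors a(s) thus fill a coset of D. The shortest vector of this coset is the one orthogonal to D. For any splitting s with this vector, (4) reduces to x(V) = e(s) + a(s)·η with a(s) ∈ D^⊥, and so

$$\varphi(V)=\big(|a(s)|^2,\,e(s)\big).$$

Every other splitting gives a larger first coordinate. This proves (3).

Finally, by (3), V has variance zero exactly when it splits into two parts of variance zero. So the null space of π is C₁ + C₂, as required. ∎

**Example 1.** Let B₁ = B₂ be spanned by one variable X, with φᵢ(X) = (vᵢ, mᵢ) and v₁ + v₂ > 0. The splitting (tX, (1−t)X) contributes

$$\big(t^2v_1+(1-t)^2v_2,\;\;tm_1+(1-t)m_2\big).$$

The minimum occurs at t = v₂/(v₁ + v₂) and gives the usual weighted mean. If Bel₁ is certain about X, then t = 1 and its value is accepted.

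## 6. THE AXIOMS FOR LOCAL COMPUTATION

**Theorem 1** (Liu 1995, Theorem 5). *Gaussian belief functions on U satisfy the following identities. In (i) and (iii), each side of an identity is defined exactly when the belief functions Belᵢ occurring in it are compatible.*

*(i) Commutativity and associativity:*

$$\mathrm{Bel}_1\otimes\mathrm{Bel}_2=\mathrm{Bel}_2\otimes\mathrm{Bel}_1,\qquad(\mathrm{Bel}_1\otimes\mathrm{Bel}_2)\otimes\mathrm{Bel}_3=\mathrm{Bel}_1\otimes(\mathrm{Bel}_2\otimes\mathrm{Bel}_3).$$

*(ii) Consonance: if Bel has label L and K ⊆ M ⊆ L are subspaces, then*

$$(\mathrm{Bel}^{\downarrow M})^{\downarrow K}=\mathrm{Bel}^{\downarrow K}.$$

*(iii) Distributivity: if Bel₁ and Bel₂ have labels L₁ and L₂, then*

$$(\mathrm{Bel}_1\otimes\mathrm{Bel}_2)^{\downarrow L_1}=\mathrm{Bel}_1\otimes\mathrm{Bel}_2^{\downarrow L_1\cap L_2}.$$

**Proof:** The two sides of each identity have the same label, so it suffices to compare profiles.

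(i) Formula (3) is symmetric. Applying it twice shows that either bracketing has the profile

$$V\mapsto\min\{\varphi_1(V_1)+\varphi_2(V_2)+\varphi_3(V_3)\;:\;V_i\in B_i,\ V_1+V_2+V_3=V\}$$

on B₁ + B₂ + B₃.

(ii) Both profiles are the restriction of φ to B ∩ K.

(iii) Let V = V₁ + V₂ with Vᵢ ∈ Bᵢ. Since V₁ ∈ L₁ and V₂ ∈ L₂,

$$V\in L_1\iff V_2\in L_1\cap L_2 .$$

The two profiles therefore have the same domain, and (3) computes them at each V by minimizing the same expression over the same splittings.

It remains to check when the sides are defined. The mean of Bel₁ ⊗ Bel₂ equals Eᵢ on Cᵢ, since its distribution is carried by H. So a functional agrees with that mean on C₁ + C₂ exactly when it agrees with E₁ on C₁ and with E₂ on C₂. Hence the first bracketing in (i), and likewise the second, is defined exactly when all three belief functions are compatible. In (iii), marginalizing Bel₂ leaves C₁ ∩ C₂ unchanged, because this space lies in L₁ ∩ L₂. Both sides are thus defined exactly when E₁ = E₂ on C₁ ∩ C₂. ∎

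## REFERENCES

ALBERT, A. (1973) The Gauss-Markov theorem for regression models with possibly singular covariances. *SIAM Journal on Applied Mathematics*, 24, 182-187.

ANDERSON, W. N. AND DUFFIN, R. J. (1969) Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26, 576-594.

DEMPSTER, A. P. (1990) *Normal Belief Functions and the Kalman Filter*. Research report, Department of Statistics, Harvard University.

EICHENBERGER, C. (2009) *Algebras of Gaussian Linear Information*. Ph.D. thesis, University of Fribourg.

KOHLAS, J. AND MONNEY, P.-A. (2008) *Statistical Information: Assumption-Based Statistical Inference*. Lemgo: Heldermann.

LIU, L. (1995) Propagation of Gaussian belief functions. *Pre-proceedings of the Fifth International Workshop on Artificial Intelligence and Statistics*, PMLR R0, 324-330.

LIU, L. (1996) A theory of Gaussian belief functions. *International Journal of Approximate Reasoning*, 14, 95-126.

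LIU, L. (1999) Local computation of Gaussian belief functions. *International Journal of Approximate Reasoning*, 22, 217-248.

SHAFER, G. (1992) *A Note on Dempster's Gaussian Belief Functions*. Working paper, University of Kansas.

SHENOY, P. P. AND SHAFER, G. (1990) Axioms for probability and belief-function propagation. *Uncertainty in Artificial Intelligence*, 4, 169-198.

STEIN, D. AND SAMUELSON, R. (2023) Towards a compositional framework for convex analysis (with applications to probability theory). arXiv:2312.02291.

STEIN, D., ZANASI, F., PIEDELEU, R. AND SAMUELSON, R. (2024) Graphical quadratic algebra. arXiv:2403.02284.
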